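\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pred}{\mathcal{E}}
\newcommand{\Ctrl}{\mathcal{R}}
\newcommand{\Sph}{\mathrm{Sph}}
\newcommand{\Orth}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}

\title{A Memory Threshold between TD and LSTD\\ for Worst-Case Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning with $d$ features stores $O(d)$ numbers, least-squares TD (LSTD) stores $O(d^2)$, and low-rank methods aim at the range in between. We show that in the worst case almost none of this range improves on TD. We consider bounded, exactly linear values, noisy rewards, and states that arrive in an arbitrary order fixed in advance. If the number of steps $T$ is polynomial in $d$, every learner with $d^{2-\delta}$ bits of memory has worst-case cumulative squared prediction error $\Omega(\sqrt T)$, and regret $\Omega(T^{3/4})$ in control with two actions and one-step episodes. TD updates attain both rates. For general $T$, both exponents persist up to any $\alpha>0$ for learners with $d^2/(\ln T)^{4+1/\alpha}$ bits. With $O(d^2\ln(dT))$ bits, the rates drop to $O(d\ln T)$ and $O(\sqrt{dT\ln T})$. The lower bounds hold for all randomized learners that observe states through their features, with no limit on computation.
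\end{abstract}

\section{Introduction}

An agent that learns a linear value function must decide how much of its past to keep. TD learning \citep{sutton1988} keeps one weight vector. LSTD \citep{bradtke1996} also keeps a $d\times d$ matrix, which lets it fit new samples without undoing its fit to old ones. This matters most when the distribution of states changes over time.

Many algorithms try to get the same effect from a smaller summary. \citet{gehring2016} proposed t-LSTD, which maintains a rank-$r$ truncated singular value decomposition in $O(dr)$ numbers. They presented $r$ as a way to move gradually from TD to LSTD, and singled out tracking and control as promising uses. Related summaries appear in random projections \citep{ghavamzadeh2010}, accelerated TD \citep{pan2017}, sketched online Newton methods \citep{luo2016} and sketched linear bandits \citep{kuzborskij2019}. Low-rank summaries work well when the discarded part of the spectrum is small. For exploration in linear Markov decision processes (MDPs) without such a condition, the algorithms of \citet{jin2020} and \citet{zanette2022} store full matrices. This leaves a basic question. Can some summary of intermediate size, low-rank or not, deliver even part of the benefit of the full matrix on every problem?

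Known memory lower bounds do not settle it. \citet{dagan2019} showed that quadratic memory is needed to fit a stream of linear equations, but their bound concerns a single final answer. Following the work of \citet{raz2016} on parities, \citet{sharan2019} studied independent noiseless Gaussian equations. In that model, \citet{openai2026} proved that $o(d^2)$ bits force $\Omega(d\log(1/\epsilon))$ samples for accuracy $\epsilon$, which is a logarithmic penalty. A polynomial penalty is known for finding a point with a separation oracle, in a set that contains a ball of radius $\epsilon$. Building on \citet{marsden2022}, \citet{blanchard2024} showed that nearly $\epsilon^{-2}$ queries are needed with nearly linear memory. His exponent falls to zero as memory approaches $d^2$ for deterministic algorithms, and $d^{5/4}$ for randomized ones. An algorithm in that model must also propose a weight vector, which a predictor need not do.

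In this work, we answer the question in the negative. Suppose that $T$ is polynomial in $d$ and that the order of states is arbitrary. For bounded realizable problems with a fixed discount, we obtain the following worst-case rates.
\begin{center}
\begin{tabular}{lcc}
\hline
Bits of memory & Prediction & One-step control, two actions\\
\hline
from $Cd\ln(dT)$ to $d^{2-\delta}$ & $\Theta(\sqrt T)$ & $\Theta(T^{3/4})$\\
at least $Cd^2\ln(dT)$ & $O(d\ln T)$ & $O(\sqrt{dT\ln T})$\\
\hline
\end{tabular}
\end{center}
The rows separate once $T\gg d^2\ln^2T$. The rates in the first row are familiar from problems whose dimension is unrestricted \citep{cesabianchi1996,abe1999}. So a learner with $d^{2-\delta}$ bits gains only a constant factor from the dimension being $d$, even after $d^{100}$ steps. The lower bounds in the first row are our contribution. The upper bounds use known techniques.

We first state the lower bound and describe the stream that forces it. We then analyze an incremental low-rank algorithm that gives the upper bounds, and show that its dependence on the discarded spectrum is nearly optimal.

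\section{Problem formulation}

In \emph{prediction}, a fixed policy in an MDP produces one trajectory $s_1,R_1,s_2,R_2,\dots$. The discount is $\gamma\in[0,1)$, the value function is $V$, and $x_t\in\RR^d$ is the feature vector of $s_t$. At step $t$ the learner sees $x_t$, outputs a number $\hat v_t$, and then sees the transition $(x_t,R_t,x_{t+1})$. Its regret is
\[
\EE\sum_{t=1}^T\big(\hat v_t-V(s_t)\big)^2 .
\]
We make no mixing assumption.

In \emph{control}, we take the simplest case, with one-step episodes and two actions. The start states $s_1,\dots,s_T$ are fixed before learning begins. In episode $t$ the learner sees feature vectors $x_{t,1},x_{t,2}\in\RR^d$, chooses an action $A_t$, and receives a reward with mean $Q(s_t,A_t)$. Its regret is
\[
\EE\sum_{t=1}^T\Big(\max_a Q(s_t,a)-Q(s_t,A_t)\Big).
\]
This is a linear contextual bandit, so lower bounds for it apply to episodic linear MDPs with noisy rewards and adversarial start states.

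\medskip\noindent
\textbf{Assumption 1:} Feature vectors have Euclidean norm at most $1$ and rewards lie in $[-1,1]$. For some $w^*$ with $\|w^*\|\le1$, we have $V(s_t)=x_t^\top w^*$ in prediction and $Q(s_t,a)=x_{t,a}^\top w^*$ in control.

\medskip\noindent
\textbf{Assumption 2:} The learner carries a state in $\{0,1\}^M$ from one step to the next. Its output is a function of that state and the current features. Its next state is a function of that state and everything observed in the current step. These functions are measurable and otherwise arbitrary. They may depend on $t,d,T,\gamma$ and on a read-only random tape. The learner cannot look up the features of other states.

\medskip
Thus inputs are read exactly, computation within a step is free, and predictions need not be linear. With $b$-bit arithmetic, t-LSTD of rank $r$ with mini-batches of size at most $r$ has $M=O(drb)$. So does a replay buffer of $r$ transitions.

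We write $\Pred(d,T,M)$ and $\Ctrl(d,T,M)$ for the minimax regret in prediction and in control. Each is the infimum over learners satisfying Assumption 2 of the supremum over problems satisfying Assumption 1. Throughout, $M\ge1$ and $T\ge2$.

\section{Characterizing the cost of limited memory}

The main theorem has a free integer parameter $L$. A larger $L$ brings the memory limit closer to $d^2$, until the factor $L^4$ takes over, and weakens the leading factor in the regret.

\begin{theorem}[Regret under limited memory]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\gamma\in[0,1)$, and let $L\ge1$ be an integer such that
\[
T\ge (CL)^L\qquad\text{and}\qquad M\le\frac{c\,d^2}{L^4\,T^{1/L}} .
\]
Then, under Assumptions 1 and 2,
\[
\Pred(d,T,M)\ge\frac{T^{1/2}}{(CL)^{L/2}}
\qquad\text{and}\qquad
\Ctrl(d,T,M)\ge\frac{T^{3/4}}{(CL)^{L/4}} .
\]
\end{theorem}

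Together with the upper bounds of Section~\ref{sec:alg}, this locates the threshold.

\begin{corollary}\label{cor:threshold}
Fix $\gamma\in[0,1)$. There is a constant $C_\gamma$ such that the following hold under Assumptions 1 and 2.
\begin{enumerate}
\item[(i)] Fix $p,\delta>0$. If $T_0(p,\delta)\le T\le d^p$ and $C_\gamma d\ln(dT)\le M\le d^{2-\delta}$, then $\Pred=\Theta(\sqrt T)$ and $\Ctrl=\Theta(T^{3/4})$. The constants depend only on $p,\delta,\gamma$.
\item[(ii)] Fix $\alpha\in(0,1/2)$. If $T\ge T_0(\alpha)$ and $M\le d^2/(\ln T)^{4+1/\alpha}$, then $\Pred\ge T^{1/2-\alpha}$ and $\Ctrl\ge T^{3/4-\alpha}$.
\item[(iii)] If $M\ge C_\gamma d^2\ln(dT)$, then $\Pred\le C_\gamma d\ln T$ and $\Ctrl=O(\sqrt{dT\ln T})$.
\end{enumerate}
\end{corollary}

Both parts of Theorem~\ref{thm:main} come from one guessing problem. A \emph{sign game} with $N$ items and margin $\epsilon\le1/4$ consists of a vector $w\in\RR^d$ with $\|w\|\le1/4$, unit vectors $x_1,\dots,x_N$, and signs $\sigma_1,\dots,\sigma_N\in\{\pm1\}$. At item $i$, a \emph{guesser} sees $x_i$ and the threshold
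\[
b_i=x_i^\top w-\epsilon\sigma_i .
\]
It guesses $\sigma_i$ and is then told the answer. It keeps $M$ bits between items, as in Assumption 2.

\begin{theorem}[Sign games]\label{thm:game}
There are absolute constants $c_1,C_1>0$ with the following property. Let $N,L\ge1$ be integers, and suppose that
\[
M\le\frac{c_1d^2}{L^4N^{2/L}}\qquad\text{and}\qquad 0<\epsilon\le\frac1{\sqrt{N\,(C_1L)^L}} .
\]
Then there is a distribution over sign games in $\RR^d$, with $N$ items and margin $\epsilon$, on which every $M$-bit guesser makes at least $N/8$ mistakes in expectation.
\end{theorem}

Full proofs are in the appendices. The hard stream is a depth-first traversal of a random tree of subspaces, with depth $L$ and $K$ children per node. A node splits its subspace into orthogonal pieces
\[
S=S^\circ\oplus Q_1\oplus\dots\oplus Q_K,\qquad \dim Q_j=q\approx \frac d{2KL},
\]
and gives $S^\circ\oplus Q_j$ to its $j$th child. Each leaf emits about $d/8$ random vectors from its subspace.

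The key observation is that although there are $K^L$ leaves, the whole past of any one leaf consists of only $L$ batches. Each batch collects the earlier siblings at one level of the path to that leaf, and all its vectors are orthogonal to a fresh random subspace $Q_j$. We may let the learner read an entire batch at once. It can then find the component of $w$ orthogonal to $Q_j$, but it has too few bits to record $Q_j$. Its remaining error therefore behaves like a vector in a random direction. We show that each batch leaves a fraction $\Omega(q/d)=\Omega(1/(KL))$ of the squared error. Each level also multiplies the number of leaves by $K$. The factors of $K$ cancel, and this is why the exponents are sharp.

To pass to regret, we repeat each item for about $1/\epsilon^2$ steps with noisy rewards, which is too few to reveal its sign. Taking $N\approx1/\epsilon^2\approx\sqrt T$ gives prediction regret $T\epsilon^2\approx\sqrt T$ and control regret $T\epsilon\approx T^{3/4}$.

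Two ingredients have close precedents. A hierarchy of subspaces at decreasing scales appears in \citet{blanchard2024}. Conditioning on the projection seen by a batch, and following the residual subsphere, is the method of \citet{openai2026}. Our Lemma~\ref{lem:ind} is a version of that method for batches that miss only $q$ directions, and we prove it in full. The new ingredients are the tree and the matching of its branching factor to the loss per batch.

\medskip\noindent
\textbf{Remark 1:} The hard distribution does not depend on the learner. For prediction, each hard problem is a deterministic cycle with noisy rewards. The order of the states is essential: with independent, identically distributed states and $\gamma=0$, averaged stochastic gradient descent has error $O(d/t)$ using $O(d)$ numbers \citep{bach2013}.

\medskip\noindent
\textbf{Remark 2:} A sign game is also an online classification problem. The vector $(w,1)$ separates the examples $(x_i,-b_i)$, with labels $\sigma_i$, at normalized margin at least $\epsilon/2$. Fix $p,\delta>0$, and let $\mu\ge d^{-p}$ be sufficiently small in terms of $p$ and $\delta$. Apply Theorem~\ref{thm:game} in dimension $d-1$ with $L=\lceil8p/\delta\rceil$, $\epsilon=2\mu$ and $N=\lfloor\epsilon^{-2}(C_1L)^{-L}\rfloor$. Every randomized classifier with $d^{2-\delta}$ bits then makes $\Omega(\mu^{-2})$ expected mistakes on some sequence of margin $\mu$. In this range, the Perceptron's mistake bound \citep{novikoff1962} is optimal up to a constant.

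\section{An incremental low-rank algorithm}\label{sec:alg}

One algorithm, with a rank parameter $r\in\{0,\dots,d\}$, gives all our upper bounds. It preconditions the TD update with the feature covariance, as in \citet{choi2006}. It compresses that covariance with Frequent Directions \citep{ghashami2016}, as in \citet{luo2016}. The analysis follows these works and the worst-case analysis of TD by \citet{schapire1996}.

Let $\mathrm{tail}_r$ be the sum of all but the $r$ largest eigenvalues of $\sum_{t\le T}x_tx_t^\top$. The algorithm is given a bound $\tau\le T$ on this quantity.

\begin{algorithm}[h]
\caption{Rank-$r$ preconditioned TD}\label{alg:td}
\begin{algorithmic}
\State $\kappa\gets1-\gamma$, \ $\eta\gets34/\kappa+\sqrt\tau$, \ $w_1\gets0$, \ $B_0\gets0$
\For{$t=1,\dots,T$}
\State Predict $x_t^\top w_t$, then observe $R_t$ and $x_{t+1}$
\State $\delta_t\gets R_t+\gamma x_{t+1}^\top w_t-x_t^\top w_t$
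\State $H_t\gets\eta I+\kappa(B_{t-1}+x_tx_t^\top)$
\State $w_{t+1}\gets w_t+\delta_tH_t^{-1}x_t$
\State $\theta_t\gets$ the $(2r+1)$th largest eigenvalue of $B_{t-1}+x_tx_t^\top$, or $0$ if $2r\ge d$
\State $B_t\gets$ the positive part of $B_{t-1}+x_tx_t^\top-\theta_tI$ \Comment{stored as a $d\times2r$ factor}
\EndFor
\end{algorithmic}
\end{algorithm}

For $r=0$ this is TD(0) with step-size $1/(\eta+\kappa\|x_t\|^2)$. For $r=d$ nothing is discarded, and if also $\gamma=0$ it is recursive regularized LSTD.

\begin{proposition}\label{prop:upper}
Under Assumption 1, if $\mathrm{tail}_r\le\tau$ almost surely, then Algorithm~\ref{alg:td} has prediction regret
\[
O\left(\frac{1+r\ln T}{(1-\gamma)^2}+\frac{\sqrt\tau}{1-\gamma}\right).
\]
The bound still holds when its state is rounded to $O\big(d(r+1)\ln\frac{dT}{1-\gamma}\big)$ bits. In control, regret $O(T^{3/4})$ is attainable with $O(d\ln(dT))$ bits, and regret $O(\sqrt{dT\ln T})$ with $O(d^2\ln(dT))$ bits.
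\end{proposition}

The algorithm pays a least-squares rate on the directions it keeps and the TD rate on those it discards. Memory beyond the sketch does little to reduce the second cost until it is nearly quadratic.

\begin{corollary}\label{cor:tail}
Fix $\gamma$ and $\alpha\in(0,1/2)$. Let $\tau$ be an integer with $T_0(\alpha)\le\tau\le T$, let $2r^2\le T$, and suppose that
\[
C_\gamma d(r+1)\ln(dT)\le M\le d^2/(\ln T)^{4+1/\alpha}.
\]
Over problems that satisfy Assumption 1 and $\mathrm{tail}_r\le\tau$, the minimax prediction regret with $M$ bits is $\Omega(r+\tau^{1/2-\alpha})$ and $O(r\ln T+\sqrt\tau)$.
\end{corollary}

\section{Discussion and conclusion}

We have shown that the worst-case regret does not move gradually from the TD rate to the least-squares rate as memory grows from $d$ to $d^2$. Up to an arbitrarily small change in the exponent, the whole transition happens within polylogarithmic factors of $d^2$ bits. \citet{gehring2016} motivated truncation by the decay of singular values in their domains. Our results show that some such structure is necessary for any compressed learner. When the structure is spectral decay, a low-rank sketch is nearly the best use of the memory for prediction.

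The results have limits. The hard chains do not mix within $T$ steps, and our constants are large. We do not determine the regret inside the polylogarithmic window around $d^2$. For episodes with several steps, the $T^{3/4}$ lower bound still applies, but we prove no matching upper bound. It would be interesting to know whether a longer horizon raises the exponent when start states are adversarial.

\appendix

\section{Proof of Theorem~\ref{thm:game}}\label{app:game}

\subsection{Facts about spheres}

In this appendix, $S,Q,U,V,W,Z$ denote linear subspaces of $\RR^d$. We write $P_U$ for the orthogonal projection onto $U$, and $\Orth(U)$ for the group of orthogonal maps that fix $U^\perp$ pointwise. For any center $z\in\RR^d$, let
\[
\Sph(z,V,\rho)=\{z+\rho v: v\in V,\ \|v\|=1\}.
\]
We use four standard facts.

\begin{enumerate}
\item[(F1)] Let $w$ be uniform on $\Sph(z,V,\rho)$, let $U\subseteq V$ be nonzero, and put $u=w-P_U(w-z)$. Given $u$, the vector $w$ is uniform on $\Sph(u,U,\rho')$, where $\rho'=\|P_U(w-z)\|=(\rho^2-\|u-z\|^2)^{1/2}$.

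\item[(F2)] If $v$ is a uniform unit vector in $V$ and $U\subseteq V$, then
\[
\Pr\left(\|P_Uv\|^2<\frac{\dim U}{25\dim V}\right)\le e^{-\dim U}.
\]
Indeed, with $\beta<1$ in place of $1/25$, Lemma 2.2 of \citet{dasgupta2003} bounds this probability by $\exp(\frac12(1-\beta+\ln\beta)\dim U)$.

\item[(F3)] For $3\le n\le d$, one coordinate of a uniform unit vector in $\RR^n$ has a symmetric unimodal density. Its maximum is $\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))\le\sqrt d/2$.

\item[(F4)] Suppose the joint law of $(X,Y)$ is invariant under a compact group of orthogonal maps. Then, for almost every $y$, the law of $X$ given $Y=y$ is invariant under the stabilizer of $y$.
\end{enumerate}

\subsection{The distribution}

Take $C_1=10^{12}$, and take $c_1$ small enough for the estimates below. The hypothesis on $M$ gives $d\ge c_1^{-1/2}$, so $d$ exceeds any absolute constant we need. Put $\nu=\lfloor d/8\rfloor\ge d/16$.

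If $N<\nu$, we use the \emph{coordinate game}. The vector $x_i$ is the $i$th standard basis vector, the signs are independent and uniform, and $w=\epsilon\sum_i\sigma_ix_i$. Then $\|w\|=\epsilon\sqrt N\le1/4$ and every $b_i$ is zero. Every guesser makes $N/2$ mistakes in expectation.

Now suppose $N\ge\nu$, and set
\[
K=\big\lceil(N/\nu)^{1/L}\big\rceil,\qquad
q=\Big\lfloor\frac d{2KL}\Big\rfloor,\qquad
k=\Big\lfloor\frac q{4L}\Big\rfloor .
\]
Since $K\le2(N/\nu)^{1/L}\le2N^{1/L}$, the hypothesis on $M$ gives $d/(KL)\ge\frac L2\sqrt{M/c_1}$. For small $c_1$ it follows that
\begin{equation}\label{eq:q}
q\ge\frac d{4KL}\ge\frac L8\sqrt{\frac M{c_1}},\qquad k\ge\frac q{8L}\ge1 .
\end{equation}

Consider the complete $K$-ary tree whose root has height $L$ and whose leaves have height $0$. The root has subspace $\RR^d$. Given its subspace $S$, each node acts with fresh randomness as follows.
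\begin{itemize}
\item An internal node draws a uniformly random orthogonal decomposition $S=S^\circ\oplus Q_1\oplus\dots\oplus Q_K$ with $\dim Q_j=q$. It runs its children in order, giving $S^\circ\oplus Q_j$ to child $j$.
\item A leaf emits $\nu$ independent items. Each consists of a uniform unit vector in $S$ and an independent uniform sign.
\end{itemize}
A subspace at height $h$ has dimension $d_h=d-(L-h)(K-1)q\ge d/2\ge Kq$, so the construction is well defined. The vector $w$ is uniform on $\Sph(0,\RR^d,1/4)$ and independent of the tree. The game consists of the first $N$ of the $K^L\nu\ge N$ items.

Define radii and probabilities by
\[
\rho_L=\frac14,\qquad \rho_{h-1}^2=\frac q{1200\,d}\,\rho_h^2,\qquad
p_h=\big(3\cdot2^{M/k}\big)^h e^{-q/1000}.
\]
By \eqref{eq:q} and $K^L\le2^L\cdot16N/d$,
\begin{equation}\label{eq:eps}
\frac{\rho_0^2}{500^2\,d}\ge\frac{(4800KL)^{-L}}{4\cdot10^6\,d}
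\ge\frac{(9600L)^{-L}}{6.4\cdot10^7\,N}\ge\epsilon^2 .
\end{equation}

\subsection{The induction}

By conditioning on the random tape, we may assume that the guesser is deterministic. Extend it arbitrarily to all $K^L\nu$ items. Fix the position of one leaf, called the target. The guesser \emph{wins} if it is right on more than $2\nu/3$ of the target's items.

Consider the node of height $h$ on the path to the target. Suppose that it has subspace $S$, that the guesser enters it in state $m$, and that the hidden vector is $w$. Let $F_h(S,m,w)$ be the probability of winning, over the draws made at and below this node. This is defined for every $w\in\RR^d$.

\begin{lemma}\label{lem:ind}
Let $0\le h\le L$, let $\dim S=d_h$, and let $m\in\{0,1\}^M$. Let $V\subseteq S$ have codimension at most $(L-h)k$ in $S$. For every $z\in\RR^d$ and $\rho\ge\rho_h$, if $w$ is uniform on $\Sph(z,V,\rho)$, then
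\[
\EE\,F_h(S,m,w)\le p_h .
\]
\end{lemma}

\begin{proof}
We use induction on $h$.

\medskip\noindent
\textbf{The leaf.} Number the target's items $1,\dots,\nu$, and put $V_i=V\cap\{x_1,\dots,x_{i-1}\}^\perp$. Since $Lk\le q/4\le d/8$, we have $\dim V_i\ge d/2-d/8-\nu\ge d/4$.

The history $(x_j,b_j,\sigma_j)_{j<i}$ is equivalent to the earlier vectors and signs together with $w-P_{V_i}(w-z)$. By (F1), given this history, $w$ is uniform on a sphere with direction space $V_i$ and radius $\|P_{V_i}(w-z)\|$. Now also condition on $x_i$. Then $x_i^\top w$ is a constant plus $a_i$ times one coordinate of a uniform unit vector in $V_i$, where
\[
a_i=\|P_{V_i}(w-z)\|\,\|P_{V_i}x_i\|
\]
is determined by the history and $x_i$. The subspace $V_i$ is independent of $w$ and of $x_i$. Applying (F2) to each factor gives $\Pr(a_i<\rho_0/100)\le2e^{-d/4}$.

If $a_i\ge\rho_0/100$, then by (F3) the conditional density of $x_i^\top w$ is symmetric about its center, unimodal, and at most $50\sqrt d/\rho_0$. The laws of $b_i$ under the two signs are the shifts of this density by $\pm\epsilon$. Their total variation distance is the mass within $\epsilon$ of the center. By \eqref{eq:eps}, this is at most $100\epsilon\sqrt d/\rho_0\le1/5$. So the guess is right with conditional probability at most $3/5$.

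Let $X_i$ indicate that guess $i$ is right and $a_i\ge\rho_0/100$. Its conditional mean given the history is at most $3/5$. The Azuma--Hoeffding inequality gives $\Pr(\sum_iX_i>2\nu/3)\le e^{-2\nu/225}$. For large $d$, the probability of winning is therefore at most
\[
e^{-2\nu/225}+2\nu e^{-d/4}\le e^{-d/1000}\le p_0 .
\]

\medskip\noindent
\textbf{An internal node.} Let $h\ge1$, and suppose that the path to the target passes through child $j$. Write
\[
Q=Q_j,\qquad S'=S^\circ\oplus Q,\qquad V'=V\cap S',\qquad U=Q\cap V' .
\]
The codimension $e$ of $V'$ in $S'$ is at most $(L-h)k$. Given $S'$, the subspace $Q$ is uniform among the $q$-dimensional subspaces of $S'$. Hence the conditional law of $U$ is invariant under $\Orth(V')$, and almost surely $U$ has dimension
\begin{equation}\label{eq:dimU}
q'=q-e\ge q-(L-1)k\ge\tfrac34q+k .
\end{equation}
Put $u=w-P_U(w-z)$ and $\rho'=\|P_U(w-z)\|$. Recall from (F1) that $\rho'$ is a function of $u$.

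\smallskip
\emph{Step 1: the earlier children see $w$ only through $u$.}
Every vector $x$ emitted by children $1,\dots,j-1$ is orthogonal to $Q$, so $x^\top w=x^\top u$. Condition on $u$, on the decomposition of $S$, and on all draws in those children. This fixes the state in which the guesser enters child $j$. By (F1), $w$ is still uniform on $\Sph(u,U,\rho')$. The law of the draws in child $j$ depends only on $S'$. Therefore
\begin{equation}\label{eq:max}
\EE\,F_h(S,m,w)\le\EE\max_{m'\in\{0,1\}^M}G_{m'},
\qquad
G_{m'}=\EE_v\,F_{h-1}(S',m',u+\rho'v),
\end{equation}
where $v$ is a uniform unit vector in $U$. Each $G_{m'}$ is a function of $(S',u,U)$ with values in $[0,1]$.

\smallskip
\emph{Step 2: the law of $U$ given $S'$ and $u$.}
Let $W=V'\cap(u-z)^\perp$. This subspace contains $U$ and has codimension at most $e+1$ in $S'$. Given $S'$, the variables $U$ and $w-z$ are independent, and each has a law invariant under $\Orth(V')$. So the joint law of $(U,u-z)$ is invariant as well. The stabilizer of $u-z$ contains $\Orth(W)$. By (F4), given $S'$ and $u$, the subspace $U$ is uniform among the $q'$-dimensional subspaces of $W$.

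Since $U\subseteq V$ is independent of $w$, (F2) and \eqref{eq:dimU} show that
\begin{equation}\label{eq:radius}
\rho'^2\ge\frac{3q}{100\,d}\,\rho_h^2
\end{equation}
except with probability $e^{-3q/4}$. In the next step we fix $S'$ and $u$ satisfying \eqref{eq:radius}, and all expectations are conditional on them.

\smallskip
\emph{Step 3: a moment bound for each memory state.}
Fix $m'$. Draw $U$, and then draw independent uniform unit vectors $v_1,\dots,v_k$ in $U$. Then
\begin{equation}\label{eq:product}
\EE_U\,G_{m'}^k=\EE\prod_{i=1}^kF_{h-1}(S',m',u+\rho'v_i).
\end{equation}
Condition on $v_1,\dots,v_{i-1}$, but not on $U$, and let $Z$ be their span. The joint law of $v_1,\dots,v_i$ is invariant under $\Orth(W)$. By (F4), the conditional law of $v_i$ is invariant under $\Orth(W\cap Z^\perp)$. Thus, given also $P_Zv_i$, the point $u+\rho'v_i$ is uniform on
\[
\Sph\big(u+\rho'P_Zv_i,\ W\cap Z^\perp,\ \rho'\|P_{Z^\perp}v_i\|\big).
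\]
The direction space of this sphere has codimension at most $e+1+(i-1)\le(L-h+1)k$ in $S'$.

To bound the radius, condition on $v_1,\dots,v_{i-1}$ and on $U$. By \eqref{eq:dimU}, the subspace $U\cap Z^\perp$ has dimension at least $3q/4$, while $\dim U\le q$. So (F2) gives $\|P_{Z^\perp}v_i\|^2\ge3/100$, except with probability $e^{-3q/4}$. The same bound holds after averaging over $U$. Outside this exceptional event, \eqref{eq:radius} shows that the squared radius is at least
\[
\frac{9q}{10^4d}\,\rho_h^2\ge\rho_{h-1}^2 ,
\]
and the induction hypothesis applies to the sphere. Hence
\[
\EE\big[F_{h-1}(S',m',u+\rho'v_i)\,\big|\,v_1,\dots,v_{i-1}\big]\le p_{h-1}+e^{-3q/4}.
\]
Using this in \eqref{eq:product} for $i=k,k-1,\dots,1$ gives $\EE_U\,G_{m'}^k\le(p_{h-1}+e^{-3q/4})^k$. By Jensen's inequality,
\[
\EE_U\max_{m'}G_{m'}\le\Big(\sum_{m'}\EE_U\,G_{m'}^k\Big)^{1/k}\le2^{M/k}\big(p_{h-1}+e^{-3q/4}\big).
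\]

\smallskip
\emph{Step 4: conclusion.}
Return to \eqref{eq:max}, and add the probability that \eqref{eq:radius} fails. Since $e^{-3q/4}\le p_{h-1}$,
\[
\EE\,F_h(S,m,w)\le e^{-3q/4}+2^{M/k}\big(p_{h-1}+e^{-3q/4}\big)\le3\cdot2^{M/k}p_{h-1}=p_h .\qedhere
\]
\end{proof}

\subsection{Counting mistakes}

Apply Lemma~\ref{lem:ind} at the root. The guesser wins at any given leaf with probability at most $p_L$. By \eqref{eq:q},
\[
\ln p_L\le2L+\frac{8L^2M}q-\frac q{1000}
\le\Big(16\sqrt{c_1}+512c_1-\frac1{1000}\Big)q .
\]
Since $q\ge1/(8\sqrt{c_1})$, this gives $p_L\le1/4$ for small $c_1$. Each leaf therefore contributes at least $\frac34\cdot\frac\nu3=\frac\nu4$ expected mistakes. The first $N$ items contain $\lfloor N/\nu\rfloor\ge N/(2\nu)$ complete leaves, so the total is at least $N/8$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:reduce}
Suppose that a distribution over sign games in $\RR^{d'}$, with $N$ items and margin $\epsilon$, forces at least $N/8$ expected mistakes from every $M$-bit guesser. Let $n\ge1$ be an integer with $(n+1)\epsilon^2\le1/200$ and $N(n+1)\le T$. Then, for every $\gamma\in[0,1)$,
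\[
\Pred(d',T,M)\ge\frac{Nn\epsilon^2}{16}
\qquad\text{and}\qquad
\Ctrl(d'+1,T,M)\ge\frac{Nn\epsilon}{16}.
\]
\end{lemma}

\begin{proof}
Write $y_i=x_i^\top w=b_i+\epsilon\sigma_i$, so that $|y_i|\le1/4$ and $|b_i|\le1/2$. All rewards below take values in $\{\pm1\}$ and are independent given the game.

\emph{Prediction.} We turn a game into a deterministic cycle of $T$ states. Block $i$ consists of one state with feature vector $0$, followed by $n$ states with feature vector $x_i$. Any states after the $N$ blocks have feature vector $0$. A transition from features $x$ to features $x'$ has mean reward $(x-\gamma x')^\top w$. The function $x^\top w$ solves the Bellman equation, so Assumption 1 holds.

The $n+1$ transitions that leave states of block $i$ show only the vectors $0$ and $x_i$. Their mean rewards are
\[
-\gamma y_i,\quad(1-\gamma)y_i,\ \dots,\ (1-\gamma)y_i,\quad y_i .
\]
Given a learner, we build a guesser whose state before item $i$ is the learner's state before block $i$. On seeing $(x_i,b_i)$, it makes a \emph{trial run} of the learner through the block, with $b_i$ in place of $y_i$. It picks one of the $n$ steps with features $x_i$ uniformly at random. It guesses $+1$ if the prediction at that step exceeds $b_i$, and $-1$ otherwise.

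Once $\sigma_i$ is revealed, the guesser knows $y_i$. It makes a \emph{true run} through the block from the same starting state, with fresh rewards, and keeps the final state. This guesser has $M$ bits. Together, its true runs have the law of the learner's run through the $N$ blocks.

Consider two laws on $\{\pm1\}$ whose means lie in $[-\frac12,\frac12]$ and differ by at most $\epsilon$. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $\frac43\epsilon^2$. Condition on the game, the learner's tape and the starting state. By Pinsker's inequality, the trial run and the true run have total variation distance at most
\[
\sqrt{\tfrac23(n+1)\epsilon^2}\le\tfrac1{16}.
\]
So the guessing rule, if applied to the true runs, would make at least $N/8-N/16$ mistakes in expectation. A prediction that leads to the wrong sign is at least $\epsilon$ away from $y_i$. The regret, averaged over games, is therefore at least $n\epsilon^2N/16$, and some game attains this value.

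\emph{Control.} Block $i$ now consists of $n$ episodes whose two actions have features $(x_i,0)$ and $(0,2b_i)$. Any remaining episodes have zero features. With $w^*=(w,\frac12)$, the mean rewards are $y_i$ and $b_i$, and Assumption 1 holds. The first action is optimal exactly when $\sigma_i=+1$, and the wrong action costs $\epsilon$. Use the same two runs, and guess $+1$ if the trial run takes the first action in a uniformly chosen episode. The same comparison gives regret at least $n\epsilon N/16$.
\end{proof}

To prove Theorem~\ref{thm:main}, put
\[
D=(C_1L)^L,\qquad N=\Big\lfloor\sqrt{T/(2D)}\Big\rfloor,\qquad n+1=\lceil ND\rceil,\qquad \epsilon^2=\frac1{200(n+1)} .
\]
For $C\ge2C_1$ we have $T\ge2D$, so $N\ge1$ and $N\ge\sqrt{T/(8D)}$. Also $N(n+1)\le2N^2D\le T$, $\epsilon^2\le1/(ND)$ and $N^{2/L}\le T^{1/L}$. With $c=c_1/4$, Theorem~\ref{thm:game} applies in dimension $d'=d-1\ge d/2$.

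Now apply Lemma~\ref{lem:reduce}, adding a zero coordinate in the case of prediction. Since $n\ge(n+1)/2$,
\[
\Pred\ge\frac N{6400}\ge\frac{T^{1/2}}{6400\sqrt8\,D^{1/2}},
\qquad
\Ctrl\ge\frac{N\sqrt{n+1}}{500}\ge\frac{T^{3/4}}{500\cdot8^{3/4}D^{1/4}} .
\]
A large enough $C$ absorbs the numerical factors. \qed

\section{Proof of Proposition~\ref{prop:upper}}

\textbf{One step.} Define
\[
e_t=w_t-w^*,\qquad a_t=x_t^\top e_t,\qquad \ell_t=x_t^\top H_t^{-1}x_t,\qquad g_t=x_{t+1}^\top H_t^{-1}x_t .
\]
Then $\ell_t\le1/\eta$, and $g_t^2\le\ell_t/\eta$ by the Cauchy--Schwarz inequality. The noise $\xi_t=R_t+\gamma V(s_{t+1})-V(s_t)$ satisfies $|\xi_t|\le3$ and has mean zero given the trajectory up to $s_t$. Since $x_{t+1}^\top e_t=a_{t+1}-\delta_tg_t$,
\[
\delta_t=\xi_t-a_t+\gamma a_{t+1}-\gamma g_t\delta_t .
\]
This identity and $|g_t|\le1/34$ give
\begin{align*}
\delta_t^2&\le4\,(9+a_t^2+a_{t+1}^2),\\
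2a_t\delta_t&\le2a_t\xi_t-(2-\gamma)a_t^2+\gamma a_{t+1}^2+a_t^2/\eta+\ell_t\delta_t^2 .
\end{align*}
Let $\Phi_t=e_t^\top(\eta I+\kappa B_{t-1})e_t$. Because $\eta I+\kappa B_t\preceq H_t$,
\[
\Phi_{t+1}\le e_{t+1}^\top H_te_{t+1}=\Phi_t+\kappa a_t^2+2a_t\delta_t+\ell_t\delta_t^2 .
\]
Put $\Psi_t=\Phi_t-(\gamma+8/\eta)a_t^2$. Combining the three inequalities, and using $17/\eta\le\kappa/2$, we obtain
\begin{equation}\label{eq:step}
\Psi_{t+1}\le\Psi_t-\tfrac\kappa2a_t^2+2a_t\xi_t+72\,\ell_t .
\end{equation}
We have $\Psi_t\ge(\eta-2)\|e_t\|^2\ge0$ and $\Psi_1\le\eta$. Summing and taking expectations gives
\begin{equation}\label{eq:sum}
\tfrac\kappa2\,\EE\sum_{t\le T}a_t^2\le\eta+72\,\EE\sum_{t\le T}\ell_t .
\end{equation}

\medskip\noindent
\textbf{The sketch.} Let $G=\sum_tx_tx_t^\top$ and $\bar\theta=\sum_t\theta_t$. Step $t$ removes a positive semidefinite matrix with norm $\theta_t$ and trace $(2r+1)\theta_t$. Hence $G\preceq B_T+\bar\theta I$ and $\tr B_T=\tr G-(2r+1)\bar\theta$. The $r$ largest eigenvalues of $G$ thus sum to at most $\tr G-(r+1)\bar\theta$. It follows that $(r+1)\bar\theta\le\tau$.

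By the matrix determinant lemma and the concavity of $\ln\det$,
\[
\kappa\ell_t\le\ln\frac{\det H_t}{\det(\eta I+\kappa B_{t-1})}
\le\ln\frac{\det(\eta I+\kappa B_t)}{\det(\eta I+\kappa B_{t-1})}+\frac{\kappa(2r+1)\theta_t}\eta .
\]
The matrix $B_T$ has rank at most $2r$ and norm at most $T$, so
\[
\sum_t\ell_t\le\frac{2r\ln(1+T)}\kappa+\frac{2\tau}\eta .
\]
With \eqref{eq:sum}, this proves the prediction bound.

\medskip\noindent
\textbf{Rounding.} After each step, round $w_{t+1}$ and the factor of $B_t$ so that $w_{t+1}$ moves by at most $\zeta$ and $B_t$ moves by at most $\zeta$ in nuclear norm. The rounded $B_t$ is still positive semidefinite with rank at most $2r$. Take $\zeta=(\kappa/(dT))^{C'}$ for a large absolute constant $C'$.

Since $2a_t\xi_t\le\kappa a_t^2/2+18/\kappa$, inequality \eqref{eq:step} shows that an exact step raises $\Psi$ by at most $21/\kappa$ on every path. By induction on $t$, we have $\|e_t\|^2\le\Psi_t=O(T/\kappa)$, and each rounding changes $\Psi$ by at most $1/T$. The roundings change the sum of log-determinants and the bound on $(r+1)\bar\theta$ by $O(dT\zeta)$. The regret bound therefore keeps its order, and each stored number needs $O(\ln(dT/\kappa))$ bits.

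\medskip\noindent
\textbf{Control.} We use inverse gap weighting \citep{abe1999,foster2020}. Run Algorithm~\ref{alg:td} with $\gamma=0$ on the features of the chosen actions. The argument above needs only bounded noise with conditional mean zero, so it still applies. It bounds the expected total squared error on the chosen actions by a number $E$. We have $E=O(\sqrt T)$ for $(r,\tau)=(0,T)$, and $E=O(d\ln T)$ for $(r,\tau)=(d,0)$.

In a given episode, call the action with the larger estimate action $1$, and let $\Delta\ge0$ be the estimated gap. With $\beta=4\sqrt{T/E}$, play action $2$ with probability $\pi_2=1/(2+\beta\Delta)$, and action $1$ with probability $\pi_1=1-\pi_2$. Let $f_1,f_2$ be the absolute errors of the two estimates.

If action $1$ is optimal, the expected regret of the episode is at most
\[
\pi_2(\Delta+f_1+f_2)\le\frac1\beta+\sum_a\pi_af_a\le\frac2\beta+\frac\beta4\sum_a\pi_af_a^2 .
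\]
Otherwise it is at most
\[
f_1+f_2-\Delta\le\sum_a\Big(\frac\beta4\pi_af_a^2+\frac1{\beta\pi_a}\Big)-\Delta\le\frac4\beta+\frac\beta4\sum_a\pi_af_a^2 .
\]
The total regret is at most $4T/\beta+\beta E/4=2\sqrt{TE}$, which gives both control bounds. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The upper bounds are Proposition~\ref{prop:upper} with $(r,\tau)=(0,T)$ and $(r,\tau)=(d,0)$.

For the lower bounds in (i), take $L=\lceil2p/\delta\rceil$, so that $T^{1/L}\le d^{\delta/2}$. If $T_0$ is large, then so is $d\ge T_0^{1/p}$, and both conditions of Theorem~\ref{thm:main} hold.

For (ii), take $L=\lfloor2\alpha\ln T/\ln\ln T\rfloor$. For large $T$ we have $CL\le\ln T$, $L^4\le c(\ln T)^4$ and $L\ge\alpha\ln T/\ln\ln T$. Hence $(CL)^L\le T^{2\alpha}\le T$ and $T^{1/L}\le(\ln T)^{1/\alpha}$. Theorem~\ref{thm:main} gives $\Pred\ge T^{1/2-\alpha}$ and $\Ctrl\ge T^{3/4-\alpha/2}$.
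\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The upper bound is Proposition~\ref{prop:upper}.

For the lower bound, first take the cycles that prove Corollary~\ref{cor:threshold}(ii) for $\tau$ steps, and lengthen them to $T$ states by adding states with zero features. They satisfy $\mathrm{tail}_r\le\sum_t\|x_t\|^2\le\tau$ and force regret $\tau^{1/2-\alpha}$.

Next, if $r\ge1$, apply Lemma~\ref{lem:reduce} to the coordinate game of Appendix~\ref{app:game}, with $N=n=r$ and $\epsilon^2=1/(200(r+1))$. This is allowed because $r(r+1)\le2r^2\le T$. The resulting problems have $\mathrm{tail}_r=0$ and force regret $r/6400$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\end{document}
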